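\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Threshold Strategies for an Online Seller under Log-Concave Reputational Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the model of Bradonji\'c, Causley and Cohen, in which an online seller divides her effort between advertising and processing orders. They constructed a solution with one switching point for a reduced model, and observed the same structure numerically for their full model. We prove that, over an infinite horizon, there is at most one switching point for every smooth, positive, bounded, nondecreasing and log-concave price. The volatility is constant, the sales rate is nonnegative, and the drift of reputation may be any smooth, concave, nonincreasing function. This includes the full model and the empirical Mink--Seifert price. We also give an exact criterion for the switching point to exist. Log-concavity is necessary: without it, and with zero uncontrolled drift, threshold strategies fail for some volatility and discount rate. Over a finite horizon, we prove that there is a single monotone switching curve, which converges exponentially to the stationary threshold. This holds for the reduced model, and for the full model whenever the extra capacity is at most $1/5$ or the squared volatility is at most $2/3$.
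\end{abstract}

\section{Introduction}

A seller on an online marketplace earns more per item when her feedback score is high. She can spend her spare effort on promotion, which raises the score, or on faster processing, which brings in money sooner. The natural rule is to promote while reputation is below some level and to process above it. In this work we determine for which prices such a threshold rule is always optimal.

The model is due to Bradonji\'c, Causley and Cohen~\cite{BCC}. It combines the stochastic Nerlove--Arrow dynamics~\cite{NA,Sethi} with the price of Mink and Seifert~\cite{MS}. The main result of~\cite{BCC}, Theorem~5 there, is a closed form solution with one switching point for a reduced model without mean reversion. For the full model, that paper gives verification theorems which presuppose a solution, and finds a single switching point numerically. It leaves the finite horizon for future work.

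The closest general results concern withdrawals at a bounded rate and a constant price. Threshold strategies are optimal for Brownian motion with a constant rate bound~\cite{AT,JS} or a concave one~\cite{LR}. Gu\'erin, Mata, Renaud and Roch~\cite{GMRR} extend this to diffusions with concave drift. After a change of variable the seller's problem is of a similar type, but the transformed drift need not be concave (Remark~\ref{rem:compare}). Outside the concave setting, the smooth fit equation may have several roots and all threshold strategies may fail, as Gao, Wang, Wu and Zhou~\cite{GWWZ} show for piecewise constant coefficients. State dependent prices have been studied in singular control~\cite{Alv,ALO}. For a finite horizon, De Angelis and Ekstr\"om~\cite{DE} obtain a monotone boundary for the singular Brownian dividend problem, and Zawisza~\cite{Zaw} studies the solvability of exit time problems on the half-line.

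We prove three results, for smooth, positive, bounded, nondecreasing prices $h$, constant volatility, and nonnegative sales rates. First, if $h$ is log-concave and the drift is concave and nonincreasing, then the ratio $V'/h$ of marginal value to price is strictly decreasing (Theorem~\ref{thm:main}). This holds for any compact menu of actions. For the menu of~\cite{BCC} it gives a unique optimal threshold, and shows that the smooth fit problem has no other solution. The threshold can be zero, and it is zero for one of the parameter sets computed in~\cite{BCC}. Second, log-concavity is necessary for threshold strategies to be optimal at all volatilities and discount rates, already when the uncontrolled drift is zero (Theorem~\ref{thm:nec}). Third, for affine drift and concave prices satisfying an explicit differential inequality, the finite horizon problem has a single switching curve (Theorem~\ref{thm:finite}). The inequality holds for all three models of~\cite{BCC} when the extra capacity $\epsilon$ is at most $1/5$, whatever the other parameters. The value used in~\cite{BCC} is $\epsilon=0.02$.

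Section~\ref{sec:model} sets up the control problem and its Hamilton--Jacobi--Bellman (HJB) equation. Section~\ref{sec:inf} treats the infinite horizon and Section~\ref{sec:fin} the finite horizon. Section~\ref{sec:concl} states what remains open. The Appendix contains the parabolic regularity theory and the computations for specific prices.

\section{General Resource Allocation Mechanism}\label{sec:model}

\subsection{Mathematical Formulation}

Fix $\rho,\sigma>0$ and write $a=\sigma^2/2$. The seller chooses a progressively measurable excess rate $\mu$ with values in a compact set $U\subset\mathbb R$. Her reputation follows
\[
dR_s=(\beta(R_s)+\mu_s)\,ds+\sigma\,dB_s,\qquad R_0=x\ge0,
\]
until $\tau=\inf\{s\ge0:R_s=0\}$. She sells at rate $f(\mu)$, where $f:U\to[0,\infty)$ is continuous and not identically zero. Her payoff and value are
\[
J(x;\mu)=\mathbb E\int_0^\tau e^{-\rho s}f(\mu_s)h(R_s)\,ds,\qquad V(x)=\sup_\mu J(x;\mu).
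\]
Throughout the paper we assume
\begin{equation}\label{eq:standing}
\beta,h\in C^2[0,\infty),\qquad \beta'\le0,\quad\beta''\le0,\qquad h(0)>0,\quad h'\ge0,\quad\sup h<\infty,
\end{equation}
and we put $\bar r=\max f\cdot\sup h$. The price is \emph{log-concave} if $h'/h$ is nonincreasing. Every concave price is log-concave, and so are S-shaped prices such as the logistic function.

The \emph{linear menu} of~\cite{BCC} is $U=[-\epsilon,\epsilon]$ and $f(\mu)=1-\mu$. We always take $0<\epsilon\le1$, so that the sales rate is nonnegative. The \emph{threshold strategy} at $b\in[0,\infty]$ advertises ($\mu=\epsilon$) when $R<b$ and processes ($\mu=-\epsilon$) otherwise. Its payoff is denoted by $J_b$.

The three models of~\cite{BCC} use the linear menu with the following data, where $A,C>0$ and $\kappa\ge0$:
\begin{align}
\beta(x)&=-\kappa x,& h(x)&=A+C\Big(1-\frac1{\ln(e+x)}\Big)&&\text{(Mink--Seifert)},\label{eq:MS}\\
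\beta(x)&=-\kappa x,& h(x)&=A+\frac{Cx}{1+x}&&\text{(market share)},\label{eq:share}\\
\beta(x)&=a,& h(x)&=A+C(1-e^{-x})&&\text{(reduced)}.\label{eq:red}
\end{align}
We call \eqref{eq:MS} and \eqref{eq:share} the \emph{full models}. The reduced model is stated in~\cite{BCC} as $dY=(1-Y)(\mu\,ds+\sigma\,dB)$ with price $A+CY$. It\^o's formula for $R=-\ln(1-Y)$ turns it into \eqref{eq:red}. All three models satisfy \eqref{eq:standing} and have concave prices.

\subsection{Hamilton--Jacobi--Bellman Formulation}

The HJB problem is
\begin{equation}\label{eq:HJB}
\rho V=aV''+\beta V'+\max_{\mu\in U}\big[\mu V'+f(\mu)h\big],\qquad V(0)=0.
\end{equation}
For the linear menu, the maximum equals $h+\epsilon|V'-h|$. The next lemma is standard (compare~\cite{FS}). Here and later we use the elementary inequality
\begin{equation}\label{eq:interp}
\sup_I|y'|\le\frac{2}{|I|}\sup_I|y|+|I|\sup_I|y''|
\end{equation}
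on compact intervals $I$.

\begin{lemma}\label{lem:ver}
The value $V$ is the unique bounded solution of \eqref{eq:HJB} in $C^2[0,\infty)$, and $0<V\le\bar r/\rho$ on $(0,\infty)$. A control is optimal if and only if $\mu_s$ attains the maximum in \eqref{eq:HJB} at $R_s$, for almost every $(s,\omega)$ with $s<\tau$.
\end{lemma}

\begin{proof}
The constants $0$ and $\bar r/\rho$ are lower and upper solutions on $[0,n]$ for zero boundary data. The equation has linear growth in $V'$, so Nagumo's theorem~\cite{DH} gives a solution between them. The equation and \eqref{eq:interp} bound its first two derivatives locally, uniformly in $n$. A subsequence therefore converges to a bounded $C^2$ solution on $[0,\infty)$.

Let $W$ be any bounded solution and put $F=\max_\mu[\mu W'+f(\mu)h]$. Reputation does not explode, since $\beta\le\beta(0)$. It\^o's formula and localization give
\[
W(x)-J(x;\mu)=\mathbb E\int_0^\tau e^{-\rho s}\big[F(R_s)-\mu_sW'(R_s)-f(\mu_s)h(R_s)\big]ds .
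\]
The integrand is nonnegative, and it vanishes for a Borel maximizing feedback. This feedback is admissible, because an equation with constant nonzero volatility and locally bounded Borel drift has a unique strong solution up to explosion~\cite{Ver}. Hence $W=V$, and the optimality criterion follows. The bounds on $V$ are immediate from its definition.
\end{proof}

\section{Log-Concave Pricing Mechanism}\label{sec:inf}

\subsection{Marginal Value per Unit Price}

The best action depends on reputation only through $V'/h$. We prove that this ratio decreases, without using any concavity of $V$. The lemma is stated for a wider class of functions, so that it also applies to solutions of the smooth fit problem.

\begin{lemma}\label{lem:key}
Let $h$ be log-concave. Let $W\in C^2[0,\infty)$ be bounded, with $W(0)=0$ and $W>0$ on $(0,\infty)$. Suppose that
\begin{equation}\label{eq:W}
\rho W=aW''+\beta W'+F,
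\end{equation}
where $F$ is locally Lipschitz and, for some bounded Borel functions $c$ and $d$ with $d\ge0$,
\begin{equation}\label{eq:env}
F=cW'+dh,\qquad F'=cW''+dh'\qquad\text{a.e.}
\end{equation}
Then $\pi=W'/h$ satisfies $\pi>0$ and $\pi'<0$ on $[0,\infty)$, and $\pi(x)\to0$ as $x\to\infty$.
\end{lemma}

\begin{proof}
By \eqref{eq:W}, $W''$ is locally Lipschitz. The differential relations below hold almost everywhere and have locally bounded coefficients. We use two elementary facts. If $y'+c_1y\ge0$, then $y\exp\int c_1$ is nondecreasing, so both $y>0$ and $y\ge0$ persist to the right. If $y>0$ inside an interval and $ay''+c_1y'+c_0y\le0$, then $y'\ne0$ at an endpoint where $y=0$ (Hopf's lemma).

\emph{Step 1: $W'>0$.} Put $p=W'$. Since $aW''+(\beta+c)W'-\rho W\le0$, Hopf's lemma gives $p(0)>0$. Differentiating \eqref{eq:W},
\[
ap''+(\beta+c)p'-(\rho-\beta')p=-dh'\le0 .
\]
If $p$ had a first zero, then $p'<0$ there by Hopf's lemma. Beyond that point, $ap''+(\beta+c)p'\le0$ as long as $p\le0$, so $p'$ stays negative. Thus $p$ would be negative and decreasing from there on, which contradicts boundedness of $W$.

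Suppose now that $\pi'\ge0$ somewhere, and let $x_0\ge0$ be the first such point. Define
\[
k=\frac{h'}h,\qquad \eta=\frac{W''}{W'},\qquad Z=\frac{\rho W}{W'},\qquad N=\pi\,(\rho-\beta'-kZ).
\]
Note that $\pi'=\pi(\eta-k)$, $k\ge0$ and $k'\le0$.

\emph{Step 2: $N(x_0)>0$.} If $x_0=0$, this follows from $Z(0)=0$. Let $x_0>0$. Then $\pi'\le0$ on $[0,x_0]$ and $\eta(x_0)=k(x_0)$. Put $\Phi=F/W'$. By \eqref{eq:W} and \eqref{eq:env},
\[
Z-\beta=a\eta+\Phi,\qquad \Phi'=-\frac{\pi'}{\pi^2}\,d\ge0\quad\text{on }[0,x_0].
\]
Consider the locally Lipschitz function
\[
S=(Z-\beta)'=\rho-\beta'-Z\eta .
\]
Differentiate the last expression, using $Z'=S+\beta'$ and $a\eta'=S-\Phi'$. This gives
\begin{equation}\label{eq:S}
S'+\Big(\eta+\frac Za\Big)S=-\beta''-\beta'\eta+\frac Za\,\Phi' .
\end{equation}
We have $S(0)>0$. At a first zero $x_1\in(0,x_0]$ of $S$ we would have $Z\eta=\rho-\beta'>0$, and hence $\eta>0$ near $x_1$. The right side of \eqref{eq:S} would then be nonnegative just to the left of $x_1$, which forces $S(x_1)>0$. Therefore $S>0$ on $[0,x_0]$, and $N(x_0)=\pi(x_0)S(x_0)>0$.

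\emph{Step 3: the inequalities $\pi'\ge0$ and $N>0$ persist.} Put $u=W/h\ge0$. Then $u'=\pi-ku$ and $N=\rho u'-\beta'\pi$. Equation \eqref{eq:W} reads
\[
\rho u=a\pi'+(ak+\beta)\pi+F/h,
\]
and \eqref{eq:env} gives $(F/h)'=c\pi'$. Differentiating this equation and the formula for $N$, we obtain
\begin{align}
a\pi''+(ak+\beta+c)\pi'&=N-ak'\pi\ \ge\ N,\label{eq:pi}\\
N'+kN&=(\rho-\beta')\pi'-\rho k'u-(\beta''+k\beta')\pi\ \ge\ (\rho-\beta')\pi'.\label{eq:N}
\end{align}
Let $[x_0,x_2)$ be the maximal interval on which $N>0$. By \eqref{eq:pi}, $\pi'\ge0$ there. By \eqref{eq:N}, $hN$ is nondecreasing there, so $x_2=\infty$. Hence $W'\ge\pi(x_0)h(0)>0$ on $[x_0,\infty)$, which contradicts boundedness.

Thus $\pi'<0$ everywhere. A positive limit of $\pi$ would again make $W$ unbounded.
\end{proof}

\subsection{The Switching Point}

For the linear menu and $0<b<\infty$, the \emph{smooth fit problem at $b$} asks for a bounded $W\in C^1[0,\infty)$, of class $C^2$ away from $b$, such that
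\begin{equation}\label{eq:fit}
\begin{aligned}
\rho W&=aW''+(\beta+\epsilon)W'+(1-\epsilon)h&&\text{on }[0,b),\\
\rho W&=aW''+(\beta-\epsilon)W'+(1+\epsilon)h&&\text{on }(b,\infty),\\
W(0)&=0,\qquad W'(b)=h(b).
\end{aligned}
\end{equation}
For the reduced model, this is the problem that leads to the transcendental equation in the Appendix of~\cite{BCC}. We can now state the main theorem.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:standing} and let $h$ be log-concave. Then $(V'/h)'<0$ on $[0,\infty)$, and $V'/h$ tends to $0$ at infinity. Every feedback that attains the maximum in \eqref{eq:HJB} is a nonincreasing function of reputation. For the linear menu, the following also hold.
\begin{itemize}
\item[$(i)$] There is $x^*\in[0,\infty)$ with $V'>h$ on $[0,x^*)$ and $V'<h$ on $(x^*,\infty)$. The threshold strategy at $x^*$ is optimal, and every optimal control agrees with it almost everywhere before $\tau$.
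\item[$(ii)$] $x^*>0$ if and only if $J_0'(0)>h(0)$.
\item[$(iii)$] Problem \eqref{eq:fit} at $b>0$ has a solution if and only if $b=x^*$, and the solution is then $V$.
\end{itemize}
In particular, $(i)$--$(iii)$ hold in the models \eqref{eq:MS}--\eqref{eq:red} for all $A,C,\rho,\sigma>0$, $\kappa\ge0$ and $0<\epsilon\le1$.
\end{theorem}

\begin{proof}
Let $F=\max_\mu[\mu V'+f(\mu)h]$, which is locally Lipschitz. Let $c(x)$ be the largest maximizer and put $d=f(c)$. The function $y\mapsto F(y)-c(x)V'(y)-d(x)h(y)$ has minimum $0$ at $y=x$. So \eqref{eq:env} holds at every $x>0$ where $F$ is differentiable, and Lemma~\ref{lem:key} applies to $V$.

Write $\pi=V'/h$. If $\mu_1$ and $\mu_2$ are maximizers at $x_1<x_2$, adding the two optimality inequalities gives $(\mu_1-\mu_2)(\pi(x_1)-\pi(x_2))\ge0$. Hence $\mu_1\ge\mu_2$.

$(i)$ Take $x^*=\inf\{x\ge0:\pi(x)<1\}$ and apply Lemma~\ref{lem:ver}. Reputation spends zero time at $x^*$.

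$(ii)$ If $x^*=0$, then $V=J_0$ and $J_0'(0)\le h(0)$. For the converse, note that $J_0$ is the value for the menu $U=\{-\epsilon\}$, so $J_0'/h$ is decreasing. If $J_0'(0)\le h(0)$, then $J_0'\le h$ everywhere. So $J_0$ solves \eqref{eq:HJB} for the linear menu, and $x^*=0$.

$(iii)$ If $x^*>0$, then $V$ solves \eqref{eq:fit} at $x^*$. Conversely, let $W$ solve \eqref{eq:fit} at $b$. Put $c=\epsilon\sgn(b-x)$, $d=1-c$ and $F=h+c(W'-h)$. Since $W'(b)=h(b)$, the function $F$ is continuous. Therefore $W\in C^2$, $F$ is piecewise $C^1$, and \eqref{eq:env} holds. It\^o's formula gives $W=J_b$, which is positive on $(0,\infty)$. By Lemma~\ref{lem:key}, $W'/h$ decreases through the value $1$ at $b$. Hence $F=h+\epsilon|W'-h|$, so $W=V$ and $b=x^*$.
\end{proof}

For constant drift, the criterion in $(ii)$ is explicit.

\begin{corollary}\label{cor:crit}
Take the linear menu, a log-concave price, and $\beta\equiv m$. Let $\lambda$ be the positive root of $a\lambda^2+(m-\epsilon)\lambda=\rho$. Then $x^*>0$ if and only if
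\[
(1+\epsilon)\int_0^\infty e^{-\lambda x}h(x)\,dx>a\,h(0).
\]
In the reduced model, where $m=a$, this reads $(1+\epsilon)\big(A+\frac C{1+\lambda}\big)>a\lambda A$.
\end{corollary}

\begin{proof}
We have $aJ_0''+(m-\epsilon)J_0'-\rho J_0=-(1+\epsilon)h$, and $J_0'$ is bounded by \eqref{eq:interp}. Multiplying by $e^{-\lambda x}$ and integrating by parts gives $aJ_0'(0)=(1+\epsilon)\int_0^\infty e^{-\lambda x}h\,dx$.
\end{proof}

\begin{remark}
The two-piece formula in Theorem~5 of~\cite{BCC} presupposes a switching point, and there need not be one. Take $A=1$, $C=0.15$, $\epsilon=0.02$, $\rho=2$ and $\sigma=5$, which is among the cases computed there. Then $\lambda>0.1$, so $a\lambda A>1.25>(1+\epsilon)(A+C)$. This seller never advertises.
\end{remark}

\begin{remark}\label{rem:compare}
Let $H(x)=\int_0^xh$, and take the linear menu with $\epsilon=1$. Then $H(R)$ is a diffusion with drift $ah'+(1+\beta)h$, from which the seller withdraws at a rate in $[0,2h]$. The rate bound is a concave function of $H$ exactly when $h$ is log-concave. Theorem~2.5 of~\cite{GMRR} allows more general volatilities, but it also requires the drift to be a concave function of $H$ with initial slope below $\rho$. In model \eqref{eq:share} with $\kappa=0$, this slope is $C(1+x-\sigma^2)/((1+x)^3h)$. For $\sigma>1$ it passes from negative to positive values, so the drift is not concave. Theorem~\ref{thm:main} needs neither condition on the transformed drift.
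\end{remark}

\subsection{Necessity of Log-Concavity}

We next show that the class of prices in Theorem~\ref{thm:main} cannot be enlarged within \eqref{eq:standing}. The proof compares $V$ with the integrated price $H$, a device familiar from singular control~\cite{Alv,ALO}.

\begin{theorem}\label{thm:nec}
Take the linear menu with any fixed $\epsilon\in(0,1]$, and let $\beta\equiv0$. Suppose that $h$ satisfies \eqref{eq:standing} and is not log-concave. Then for every sufficiently small $\sigma$ there is $\rho>0$ such that no threshold strategy is optimal from any $x>0$.
\end{theorem}

\begin{proof}
Suppose instead that there are $\sigma_n\to0$ such that, for every $n$ and every $\rho$, some threshold strategy is optimal from some $x>0$. We show that $h$ is log-concave.

Call $b\in[0,\infty)$ a \emph{peak} if $V-H$ is nondecreasing on $[0,b]$ and nonincreasing on $[b,\infty)$. Under a threshold strategy, reputation visits any given open subinterval of $(0,\infty)$ before $\tau$ with positive probability. By Lemma~\ref{lem:ver}, an optimal threshold therefore has $V'\ge h$ below it and $V'\le h$ above it. It is finite because $V$ is bounded. So a peak exists for every pair $(\sigma_n,\rho)$.

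At a peak $b>0$ we have $V'(b)=h(b)$ and $V''(b)\le h'(b)$. Then \eqref{eq:HJB} gives $\rho V(b)\le h(b)+ah'(b)$, which is also true for $b=0$. Since $V-H$ is largest at $b$,
\begin{equation}\label{eq:upper}
\rho V(x)\le h(b)+ah'(b)+\rho\big(H(x)-H(b)\big)\qquad(x\ge0).
\end{equation}
On the other hand, Brownian scaling and dominated convergence for the control $\mu\equiv0$ give
\begin{equation}\label{eq:lower}
\liminf_{\sigma^2/\rho\to0}\rho V(x)\ge h(x)\qquad(x>0).
\end{equation}

Fix $z>0$ with $h(z)<\sup h$. Choose $z_1$ with $h(z_1)>h(z)$, and then $0<\rho_-<\rho_+$ with
\[
\rho_-H(z_1)<h(z_1)-h(z),\qquad \rho_+H(z)>\bar r .
\]
For $\rho=\rho_-$ and large $n$, every peak exceeds $z$. Otherwise \eqref{eq:upper} and \eqref{eq:lower} at $x=z_1$ would give $h(z_1)\le h(z)+\rho_-H(z_1)$. For $\rho=\rho_+$, every peak is less than $z$, because $V(z)<H(z)$.

Fix a large $n$. Consider the set of $\rho\in[\rho_-,\rho_+]$ for which $V-H$ is nondecreasing on $[0,z]$, and the set for which it is nonincreasing on $[z,\infty)$. Both are nonempty, and together they cover the interval. Both are closed, since $|V_\rho-V_{\rho'}|\le\bar r\,|1/\rho-1/\rho'|$. They therefore share a point $\rho_n$, and $z$ is a peak for $(\sigma_n,\rho_n)$.

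Pass to a subsequence with $\rho_n\to\bar\rho$. By \eqref{eq:upper} and \eqref{eq:lower},
\[
h(x)\le h(z)+\bar\rho\,\big(H(x)-H(z)\big)\qquad(x>0).
\]
If $h(z)=\sup h$, the same inequality holds with $\bar\rho=0$. Thus $h\circ H^{-1}$ has a supporting line from above at every point of $(0,\infty)$, and so it is concave. Its derivative is $(h'/h)\circ H^{-1}$. Hence $h$ is log-concave.
\end{proof}

\section{Finite Horizon Results}\label{sec:fin}

\subsection{Time Dependent HJB Model}

In this section we take the linear menu and $\beta(x)=m-\kappa x$, with $m,\kappa\ge0$. When time $t$ remains, the value is
\[
v(t,x)=\sup_\mu\mathbb E\int_0^{t\wedge\tau}e^{-\rho s}(1-\mu_s)h(R_s)\,ds,
\]
and the HJB problem is
\begin{equation}\label{eq:PDE}
v_t=av_{xx}+\beta v_x+h+\epsilon|v_x-h|-\rho v,\qquad v(0,x)=v(t,0)=0 .
\end{equation}
The following facts are proved in Appendix~\ref{app:reg}. The letter $K$ denotes constants independent of $t$ and $x$.

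\begin{lemma}\label{lem:reg}
Let $Q=[0,\infty)^2$.
\begin{itemize}
\item[$(a)$] $v$ and $v_x$ are continuous on $Q$. On $Q\setminus\{(0,0)\}$, $v_t$ and $v_{xx}$ are continuous and \eqref{eq:PDE} holds. Any Borel feedback equal to $\epsilon\sgn(v_x-h)$ where $v_x\neq h$ is optimal.
\item[$(b)$] $0\le v_t\le\bar re^{-\rho t}$, \ $0\le V-v\le\bar re^{-\rho t}/\rho$, \ and $|v_{xx}|\le K(1+x)^2$.
\item[$(c)$] $v_t$ is continuously differentiable in $x$ in the interior of $Q$.
\item[$(d)$] $0\le v_x(t,x)\le v_x(t',x)\le V'(x)$ whenever $t\le t'$.
\end{itemize}
\end{lemma}

\subsection{The Switching Curve}

We shall bound $v_{xx}$ by a barrier with a corner that moves with the switching point. Define
\[
\gamma=m+2\epsilon,\qquad\theta(x)=1-e^{-\gamma x/a},\qquad\Gamma=ah'''+\beta h''-(\rho+2\kappa)h' .
\]

\begin{theorem}\label{thm:finite}
In the setting of this section, suppose that $h\in C^3[0,\infty)$, $h'>0$, $h''\le0$, and
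\begin{equation}\label{eq:cond}
\theta\,\Gamma+\big(1+\epsilon(1-\theta)\big)h''\le0\quad\text{on }[0,\infty).
\end{equation}
Then $v_{xx}<h'$ for all $t>0$ and $x\ge0$. There is a continuous nondecreasing function $b:[0,\infty)\to[0,x^*]$, equal to zero for small $t$, such that $v_x>h$ for $x<b(t)$ and $v_x<h$ for $x>b(t)$. For every horizon $T$, it is optimal to advertise at time $s$ if $R_s<b(T-s)$ and to process otherwise. Moreover,
\[
0\le x^*-b(t)\le Ke^{-\rho t}.
\]
\end{theorem}

\begin{proof}
Put $w=v_x-h$ and $q=v_{xx}$. By Theorem~\ref{thm:main} and Lemma~\ref{lem:reg}$(d)$, $w$ is nondecreasing in $t$ and negative for $x>x^*$. So $b(t)=\inf\{x\ge0:w(t,x)<0\}$ is nondecreasing and at most $x^*$. On the boundary of $Q$, away from the corner,
\begin{equation}\label{eq:bdry}
q(0,x)=0,\qquad aq(t,0)=-mv_x(t,0)-h(0)-\epsilon|w(t,0)|<0 .
\end{equation}
Near an interior point where $w\ne0$, equation \eqref{eq:PDE} is linear, with the constant control $\mu=\epsilon\sgn w$. By interior regularity, $q$ is there a classical solution of $q_t=\mathcal A_\mu q$, where
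\[
\mathcal A_\mu\phi=a\phi_{xx}+(\beta+\mu)\phi_x-(\rho+2\kappa)\phi+(1-\mu)h'' .
\]

\emph{Step 1: short horizons.} Since $w$ is continuous and $w(0,\cdot)=-h$, there is $t_1>0$ with $w<0$ on $[0,t_1]\times[0,x^*]$, and hence on $[0,t_1]\times[0,\infty)$. Let $0<t\le t_1$, and run $R$ from $x>0$ with $\mu\equiv-\epsilon$. Because $h''\le0$, the process $e^{-(\rho+2\kappa)s}q(t-s,R_s)$ is a local submartingale for $s<t\wedge\tau$. By Lemma~\ref{lem:reg}$(b)$ it is dominated by an integrable variable. The unstopped process is Gaussian, so $\mathbb P(\tau=t)=0$. The terminal value is therefore almost surely nonpositive, by \eqref{eq:bdry}. Thus $q\le0<h'$ for $0<t\le t_1$.

\emph{Step 2: the barrier.} For $z\ge0$, let
\[
\phi_z(x)=\theta(x\wedge z)\,h'(x).
\]
This function is nonnegative, less than $h'$, and nondecreasing in $z$. For $x>z$,
\[
\mathcal A_{-\epsilon}\phi_z=\theta(z)\,\Gamma+\big(1+\epsilon(1-\theta(z))\big)h''\le0 .
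\]
Indeed, the expression is affine in $\theta(z)\in[0,\theta(x)]$. It is nonpositive at the left endpoint because $h''\le0$, and at the right endpoint by \eqref{eq:cond}. For $x<z$, the identities $a\theta'=\gamma(1-\theta)$ and $a\theta''=-\gamma\theta'$ give
\[
\mathcal A_{\epsilon}\phi_z=\theta\,\Gamma+\big(1+(2\gamma-\epsilon)(1-\theta)\big)h''+(\beta+\epsilon-\gamma)\theta'h'\le0 .
\]
Here we used \eqref{eq:cond}, $2\gamma-\epsilon\ge\epsilon$ and $\beta+\epsilon\le\gamma$. Finally, at $x=z>0$,
\begin{equation}\label{eq:kink}
a\phi_z'(z+)-a\phi_z'(z-)=-\gamma\big(h'(z)-\phi_z(z)\big).
\end{equation}

\emph{Step 3: comparison.} Let $T^*$ be the supremum of all $T\ge t_1$ such that $w_x<0$ on $[t_1,T]\times[0,x^*]$. By Step~1 and continuity, $T^*>t_1$. For $t<T^*$ we have $w>0$ on $[0,b(t))$ and $w<0$ on $(b(t),\infty)$. These strict signs make $b$ continuous on $[0,T^*)$. We claim that
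\begin{equation}\label{eq:claim}
q(t,x)\le\phi_{b(t)}(x)\qquad(t_1\le t<T^*,\ x\ge0).
\end{equation}
Fix $T\in(t_1,T^*)$, $\alpha>0$ and $M>6a+3(m+\epsilon)$. On $[t_1,T]\times[0,\infty)$, set
\[
\chi=\alpha e^{Mt}(1+x)^3,\qquad\Psi=q-\phi_{b(t)}-\chi .
\]
The function $\Psi$ is continuous, is negative for $t=t_1$ and for $x=0$, and tends to $-\infty$ as $x\to\infty$, uniformly in $t$. If it is positive somewhere, it has a positive maximum at a point $(t_0,x_0)$ with $t_0>t_1$ and $x_0>0$. Write $z=b(t_0)$.

Suppose first that $x_0=z$. By \eqref{eq:PDE},
\[
aq=v_t+\rho v-\beta v_x-h-\epsilon|w| .
\]
All terms on the right but the last are $C^1$ in $x$, by Lemma~\ref{lem:reg}. At $(t_0,z)$ we have $w=0$ and $w_x=q-h'<0$. So $aq_x$ jumps there by $-2\epsilon(h'-q)$. By \eqref{eq:kink}, $a\Psi_x$ jumps by
\[
\gamma(h'-\phi_z)-2\epsilon(h'-q)\ge2\epsilon(q-\phi_z)>0 .
\]
An upward jump of the derivative is impossible at a maximum.

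Suppose next that $x_0\ne z$, and let $\mu=\epsilon\sgn(z-x_0)$. For $t\le t_0$ we have $\phi_{b(t)}\le\phi_z$. Hence $q-\phi_z-\chi$ also attains its maximum over $t_1\le t\le t_0$ at $(t_0,x_0)$. At that point $q>\phi_z$, and Step~2 gives
\[
M\chi\le q_t=\mathcal A_\mu q\le\mathcal A_\mu\phi_z+a\chi_{xx}+(\beta+\mu)\chi_x\le\big(6a+3(m+\epsilon)\big)\chi .
\]
This contradicts the choice of $M$. So $\Psi\le0$, and letting $\alpha\to0$ proves \eqref{eq:claim}.

By \eqref{eq:claim}, $w_x\le-(1-\theta(x^*))h'<0$ for $t_1\le t<T^*$ and all $x\ge0$. If $T^*$ were finite, this bound would hold at $T^*$ too. Then $w_x<0$ would persist on $[0,x^*]$ slightly beyond $T^*$, contrary to its definition. Thus $T^*=\infty$. Optimality of the stated strategy follows from Lemma~\ref{lem:reg}$(a)$.

\emph{Step 4: convergence.} We may assume $x^*>0$. For fixed $t$, let $D=V-v(t,\cdot)$. Subtracting \eqref{eq:PDE} from \eqref{eq:HJB} and using Lemma~\ref{lem:reg}$(b)$,
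\[
|D|\le\bar re^{-\rho t}/\rho,\qquad a|D''|\le2\bar re^{-\rho t}+(|\beta|+\epsilon)|D'| .
\]
Inequality \eqref{eq:interp} on short intervals gives $|D'|\le Ke^{-\rho t}$ on $[0,x^*]$. Since $w(t,b(t))\le0$, we obtain $(V'-h)(b(t))\le Ke^{-\rho t}$. By Theorem~\ref{thm:main}, $(V'/h)'$ is negative and bounded away from zero on $[0,x^*]$. Hence $(V'-h)(x)\ge K^{-1}(x^*-x)$ there, and the estimate follows.
\end{proof}

\begin{corollary}\label{cor:models}
Let $A,C,\rho,\sigma>0$, $\kappa\ge0$ and $0<\epsilon\le1$. The conclusions of Theorem~\ref{thm:finite} always hold for the reduced model. They hold for both full models if $\epsilon\le1/5$ or $\sigma^2\le2/3$.
\end{corollary}

\begin{proof}
Condition \eqref{eq:cond} is checked in Appendix~\ref{app:prices}.
\end{proof}

\section{Conclusions and Future Work}\label{sec:concl}

Among prices satisfying \eqref{eq:standing}, the log-concave ones are exactly those for which a threshold strategy is optimal in the infinite horizon Nerlove--Arrow problem for all $\rho$, $\sigma$ and $\kappa$. This is true for each fixed $\epsilon\in(0,1]$. For such prices, any solution of the smooth fit problem is the value function, so a computed switching point needs no further verification.

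The finite horizon result is a sufficient condition only. We have not settled the full models in general when both $\epsilon>1/5$ and $\sigma^2>2/3$, and we do not claim that log-concavity alone suffices over a finite horizon. It would also be of interest to include a cost for changing between the two activities.

\appendix

\section{Regularity of the Finite Horizon Value}\label{app:reg}

We prove Lemma~\ref{lem:reg}, using the following parts of the linear theory in~\cite[Chapter~IV]{LSU}, with $3<p<\infty$. On a rectangle, the equation $y_t=ay_{xx}+c_1y_x+c_0y+g$ with bounded coefficients, $g\in L^p$ and zero data has a unique solution in $W^{2,1}_p$. Local $W^{2,1}_p$ norms, in the interior and up to parts of the boundary with zero data, are controlled by the $L^p$ norms of $y$ and $g$ on a larger set. These norms control H\"older norms of $y$ and $y_x$. If $y_t-ay_{xx}$ is H\"older continuous, then so are $y_t$ and $y_{xx}$, locally and away from the corners.

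$(a)$ The nonlinearity in \eqref{eq:PDE} is globally Lipschitz in $v_x$. Picard iteration therefore gives a $W^{2,1}_p$ solution on $(0,n)^2$ with zero data. It solves a linear equation with drift $\beta+c$ and source $(1-c)h\in[0,\bar r]$, where $|c|\le\epsilon$. By the maximum principle it lies between $0$ and $\bar r/\rho$. The local estimates give a subsequential limit on $Q$ which is locally H\"older continuous together with its $x$-derivative. The last fact quoted above gives the remaining regularity. It\^o's formula, as in Lemma~\ref{lem:ver}, identifies the limit with $v$ and proves that maximizing feedbacks are optimal.

$(b)$ The reward rate lies in $[0,\bar r]$, which gives the first two bounds. Then \eqref{eq:PDE} yields $|v_{xx}|\le K+K(1+x)|v_x|$. Apply \eqref{eq:interp} on $[x,x+\delta/(1+x)]$ with a small fixed $\delta$. This gives $|v_x|\le K(1+x)$, and hence $|v_{xx}|\le K(1+x)^2$.

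$(c)$ For $\delta>0$, let $D(t,x)=v(t+\delta,x)-v(t,x)$. Then $0\le D\le\bar r\delta$, and
\begin{equation}\label{eq:D}
D_t=aD_{xx}+(\beta+c)D_x-\rho D
\end{equation}
for some Borel function $c$ with $|c|\le\epsilon$. The interior estimate bounds $D/\delta$ locally in $W^{2,1}_p$, uniformly in $\delta$. So $v_t$ is locally in $W^{2,1}_p$, and its $x$-derivative is continuous.

$(d)$ Paths driven by the same noise and the same control stay ordered. Hence $v$ is nondecreasing in $x$, and so is $D(0,\cdot)=v(\delta,\cdot)$. Fix $T,\alpha>0$ and $M>m+\epsilon$, and consider
\[
D(t,x)-D(t,y)-\alpha e^{Mt}(1+y),\qquad0\le t\le T,\quad0\le x\le y .
\]
This function is negative if $t=0$, $x=0$ or $x=y$, and also for large $y$. At a positive maximum we would have
\[
D_x(t,x)=0,\qquad D_x(t,y)=-\alpha e^{Mt},\qquad D_{xx}(t,x)\le0\le D_{xx}(t,y).
\]
Equation \eqref{eq:D} would then give
\[
M\alpha e^{Mt}\le D_t(t,x)-D_t(t,y)\le(m+\epsilon)\alpha e^{Mt},
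\]
which is false. Letting $\alpha\to0$ shows that $D(t,\cdot)$ is nondecreasing. Letting $\delta\to\infty$ shows the same for $V-v(t,\cdot)$. \qed

\section{Verification for the Three Models}\label{app:prices}

\subsection{Reduced Model}

Here $m=a$, $\kappa=0$ and $h'''=-h''$. So $\Gamma=-\rho h'<0$, and \eqref{eq:cond} holds.

\subsection{Full Models}

Here $m=0$. We check below that both prices satisfy
\begin{equation}\label{eq:three}
x|h''|\le2h',\qquad h'''\le3|h''|,\qquad xh'''\le3|h''| .
\end{equation}
The first inequality gives $\Gamma\le ah'''$. It therefore suffices to prove
\[
a\theta h'''\le\big(1+\epsilon(1-\theta)\big)|h''| .
\]
If $\sigma^2\le2/3$, this follows from the second inequality. Now let $\epsilon\le1/5$. The case $x=0$ is trivial. For $x>0$ put $s=2\epsilon x/a$, so that $\theta=1-e^{-s}\le2s/(2+s)$. By the third inequality,
\[
\frac{a\theta h'''}{|h''|}+\epsilon\theta\le\epsilon\theta\Big(\frac6s+1\Big)\le\frac{2\epsilon(6+s)}{2+s}\le6\epsilon\le1+\epsilon,
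\]
as required.

For the price \eqref{eq:share}, we have $|h''|/h'=2/(1+x)$ and $h'''/|h''|=3/(1+x)$, so \eqref{eq:three} holds.

For the price \eqref{eq:MS}, put $y=e+x$ and $L=\ln y\ge1$. Then $x/y=1-e^{1-L}$ and
\[
h'=\frac C{yL^2},\qquad h''=-\frac{C(L+2)}{y^2L^3},\qquad h'''=\frac{C(2L^2+6L+6)}{y^3L^4}.
\]
The first inequality in \eqref{eq:three} is equivalent to $2-L\le(L+2)e^{1-L}$, which follows from $e^{1-L}\ge2-L$. The second follows from $y\ge e$ and $2L^2+6L+6\le\frac{14}3L(L+2)$. The third is equivalent to
\[
6-L^2\le(2L^2+6L+6)\,e^{1-L}.
\]
For $1\le L\le2$, the left side is at most $5$ and the right side is at least $14/e>5$. For $2\le L\le3$, the corresponding bounds are $2$ and $26/e^2>2$. For $L\ge3$, the left side is negative.

\end{document}
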